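# Input-to-state stability without integral input-to-state stability for bilinear systems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilinear systems $\dot x=Ax+u(Nx+b)$ in Hilbert spaces with a scalar input, a strictly dissipative generator $A$ and a skew-adjoint operator $N$. We construct systems that are input-to-state stable (ISS) but not integral input-to-state stable (iISS), even for smooth inputs of arbitrarily small amplitude. For a suitable normal $A$, the unboundedness of $N$ and $b$ relative to $A$ can be arbitrarily mild. For self-adjoint $A$, we prove that ISS implies iISS for all well-posed systems of this form if and only if $A$ is bounded or has compact resolvent.

## 1. Introduction

Input-to-state stability (ISS) [9] bounds the state of a system by the amplitude of a disturbance. Integral input-to-state stability (iISS) [10] bounds it by an integral of the disturbance. For ordinary differential equations with a locally Lipschitz right-hand side, the first property implies the second. Bilinear systems give the standard counterexample to the converse: those with a Hurwitz drift are all iISS, while few of them are ISS [10].

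Mironchenko and Ito [7] extended the result on iISS to Banach spaces. In particular, they proved that

$$\dot x(t)=Ax(t)+u(t)\big(Nx(t)+b\big)\tag{1}$$

is iISS if $A$ generates an exponentially stable semigroup and the input operators $N$ and $b$ are bounded. They also gave conditions under which an ISS Lyapunov function in implicative form is one in dissipative form.

Later work addressed unbounded input operators. For linear systems, iISS was characterized by admissibility with respect to Orlicz spaces in [5]. Hosfeld, Jacob and Schwenninger [4] proved iISS of bilinear systems in which both input operators are admissible in this sense. Recently, Arora, Preußler and Schwenninger [1] showed that ISS and iISS coincide for linear systems with $L^\infty$ inputs; see also [8]. The implication from ISS to iISS can fail for time-varying systems [3], and for linear systems when only continuous inputs are allowed (see the discussion of Kato's example in [1]).

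This paper determines how far these positive results extend when $A$ is strictly dissipative and $N$ is skew-adjoint. This class looks especially favorable, because any two trajectories approach each other at the same exponential rate under every input. Nevertheless, it contains ISS systems that are not iISS. In our examples a smooth input of arbitrarily small amplitude, supported on a set of arbitrarily small measure, keeps the state away from zero forever. We obtain three results.

- For a suitable normal $A$, this happens with $N$ and $b$ bounded relative to $\varrho(|A|)$, where $\varrho$ tends to infinity as slowly as we please (Theorem 2). It cannot happen if one of $N$, $b$ is bounded. Thus boundedness in [7] cannot be replaced by any such relative bound, even if ISS is assumed, and the theorem of [1] does not extend to bilinear systems.
- A self-adjoint $A$ admits such an example exactly when it is unbounded and its resolvent is not compact (Theorems 1 and 3). The positive half requires no admissibility of $N$ and no bound of $N$ in terms of $A$.
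- The examples have Lipschitz ISS Lyapunov functions in implicative form, and none in dissipative form (Corollary 1).

The operators $N$ in the examples are built from spectral subspaces of $A$. We do not obtain differential operators.

Section 2 fixes the class of systems, and Section 3 contains the positive results. The examples are constructed in Section 4. Section 5 treats the heat equation, and Section 6 concludes. Two technical lemmas are proved in the Appendix.

Throughout, $X$ is a separable complex Hilbert space and $\mathbb R_+=[0,\infty)$. We write $X_{-1}$ for the completion of $X$ in the norm $\|A^{-1}x\|$ and identify it with the dual of $D(A^*)$. For self-adjoint $A$, the space $X_{-1/2}$ is defined likewise by $(-A)^{-1/2}$. The Lebesgue measure of a set $J$ is $|J|$.

## 2. Problem formulation

Inputs are real functions $u\in L^\infty(\mathbb R_+)$. We use the standard comparison classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$. The following assumption is in force for (1) throughout.

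**Assumption 1.** The operator $A$ generates a $C_0$-semigroup with $\|T(t)\|\le e^{-t}$, the operator $N$ is skew-adjoint, $D:=D(A^*)\cap D(N)$ is dense in $X$, and $b\in X_{-1}$.

**Definition 1.** A *solution* of (1) is a weakly continuous function $x:\mathbb R_+\to X$ such that, for all $y\in D$ and $t\ge0$,

$$\langle x(t)-x(0),y\rangle=\int_0^t\Big(\langle x,A^*y\rangle+u\langle x,N^*y\rangle+u\langle b,y\rangle\Big)ds.\tag{2}$$

The system is *well-posed* if for every initial state $x_0$ and every input $u$ there is exactly one solution $\phi(\cdot,x_0,u)$, and this solution is norm continuous.

Solutions can be concatenated, so the flow of a well-posed system is causal and has the cocycle property.

**Definition 2.** A well-posed system is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for all $t,x_0,u$,

$$\|\phi(t,x_0,u)\|\le\beta(\|x_0\|,t)+\gamma(\|u\|_\infty).$$

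It is *iISS* if there are $\beta\in\mathcal{KL}$, $\theta\in\mathcal K_\infty$ and $\mu\in\mathcal K$ such that, for all $t,x_0,u$,

$$\|\phi(t,x_0,u)\|\le\beta(\|x_0\|,t)+\theta\Big(\int_0^t\mu(|u(s)|)\,ds\Big).$$

Our examples violate iISS in a strong sense.

**Definition 3.** A well-posed system is *pulse sensitive* if there is $\kappa>0$ with the following property. For all $r\in(0,1]$ and $\varepsilon>0$ there is $u\in C^\infty(\mathbb R_+)$ with

$$0\le u\le r,\qquad |\operatorname{supp}u|\le\varepsilon,\qquad \|\phi(t,0,u)\|\ge\kappa r\quad\text{for all }t\ge1.$$

Such a system is not iISS, even if only smooth inputs of small amplitude are allowed. Indeed, iISS would give $\kappa r\le\theta(\varepsilon\mu(r))$ for every $\varepsilon>0$.

The usual energy estimates remain valid in this setting. The proof is in Appendix 7.1.

**Lemma 1.** *Let (1) be well-posed and $f\in L^\infty_{\rm loc}(\mathbb R_+,X)$. Every solution of $\dot d=Ad+uNd+f$, understood as in (2), satisfies*

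$$\|d(t)\|\le e^{-t}\|d(0)\|+\int_0^te^{-(t-s)}\|f(s)\|\,ds.\tag{3}$$

*If $A$ is self-adjoint and $f=0$, then*

$$\int_0^\infty\|(-A)^{1/2}d(s)\|^2ds\le\tfrac12\|d(0)\|^2.\tag{4}$$

*If $A$ is self-adjoint and $b\in X_{-1/2}$, then $\|\phi(t,0,u)\|^2\le\frac12\|b\|_{X_{-1/2}}^2\int_0^tu^2ds$.*

Put $\Phi_u(t)x:=\phi(t,x,u)-\phi(t,0,u)$. By (3), $\|\Phi_u(t)x\|\le e^{-t}\|x\|$. Hence ISS and iISS need only be checked for $x_0=0$. Moreover, for $s\le t$,

$$\|\phi(t,0,u)\|\le e^{-(t-s)}\|\phi(s,0,u)\|+\|\phi(t-s,0,u(s+\cdot))\|.\tag{5}$$

We will also use the following compactness property.

**Remark 1.** Let $x_j$ be solutions that are uniformly bounded on $[0,\tau]$, with inputs $u_j\to u$ weak\*. For $y\in D$, the functions $\langle x_j(\cdot),y\rangle$ are equi-Lipschitz. By the Arzelà–Ascoli theorem and density, along a subsequence they converge uniformly for every $y\in X$. We can pass to the limit in (2), so the weak limit is a solution on $[0,\tau]$ with input $u$. The same holds for the homogeneous equation.

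## 3. Sufficient conditions for iISS

### 3.1. Restrictions on the input operators

We start with a criterion that involves only bounded sets of inputs.

**Lemma 2.** *Let (1) be well-posed. Suppose that, for every $R>0$, the map $u\mapsto\phi(\cdot,0,u)\in C([0,1],X)$ is uniformly continuous on $\{\|u\|_\infty\le R\}$ with respect to the norm of $L^1(0,1)$. Then (1) is iISS, with $\mu(r)\ge r$.*

*Proof.* For $j\ge1$ choose $\delta_j\in(0,1]$ such that inputs bounded by $j+1$ and at $L^1$-distance at most $\delta_j$ give trajectories at distance at most $2^{-j}$. Choose $\mu\in\mathcal K_\infty$ with $\mu(r)\ge r$ for all $r$, and $\mu(r)\ge r/\delta_j$ on $(j,j+1]$.

Put $\mathcal E=\int_0^t\mu(|u|)ds$. By causality we may assume that $u=0$ after time $t$.

First let $t\le1$ and $\mathcal E\le\delta_m$. The truncations $u^j=u1_{\{|u|\le j\}}$ satisfy $\|u^m\|_{L^1}\le\delta_m$ and $\|u^{j+1}-u^j\|_{L^1}\le\delta_j$. They equal $u$ for large $j$. Therefore

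$$\|\phi(t,0,u)\|\le2^{-m}+\sum_{j\ge m}2^{-j}=3\cdot2^{-m}.$$

Applying (5) on unit intervals gives the bound $6\cdot2^{-m}$ for all $t$, provided $\mathcal E\le\delta_m$.

For arbitrary $\mathcal E>0$, divide $[0,t]$ into $\lceil\mathcal E/\delta_1\rceil$ intervals, each contributing at most $\delta_1$ to $\mathcal E$. Then (5) gives the bound $3\lceil\mathcal E/\delta_1\rceil$.

Thus $\|\phi(t,0,u)\|$ is bounded by a finite nondecreasing function of $\mathcal E$ that tends to zero at zero. Such a function has a majorant in $\mathcal K_\infty$. ∎

The next statement is essentially known. Cases (a) and (b) are energy estimates, and (c) is what [1, 8] and [4] give in our setting. We include a proof because these cases show that our examples are sharp.

**Proposition 1.** *A well-posed system (1) is iISS in each of the following cases:*

*(a) $b\in X$;*

*(b) $A$ is self-adjoint and $b\in X_{-1/2}$;*

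*(c) $N$ is bounded.*

*Proof.* Cases (a) and (b) follow from Lemma 1.

In case (c), let $x=\phi(\cdot,0,u)$. The continuous function

$$z(t)=x(t)-\int_0^tT(t-s)u(s)Nx(s)\,ds$$

solves $\dot z=Az+bu$. So this linear system is well-posed, and $z$ is its mild solution. By the closed graph theorem, $u\mapsto z(1)$ is bounded from $L^\infty(0,1)$ to $X$.

For $y\in D(A^*)$ we have $\langle z(1),y\rangle=\int_0^1uh_y\,ds$, where $h_y(s)=\langle b,T^*(1-s)y\rangle$. Hence $y\mapsto h_y$ extends to a bounded real-linear map from $X$ to $L^1(0,1)$. Since $X$ is reflexive, the image of the unit ball is weakly compact. By the Dunford–Pettis theorem it is uniformly integrable.

Consequently, $z(1)$ is small when $u$ is bounded by a fixed constant and small in $L^1$. Delaying the input gives the same for $z(t)$, uniformly in $t\le1$. By linearity, Lemma 2 applies and yields $\|z(s)\|\le\theta(\mathcal E)$ for $s\le t$, where $\mathcal E=\int_0^t\mu(|u|)$.

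Finally, (3) with $d=x-z$ and $f=uNz$ gives $\|x(t)\|\le(1+\|N\|\mathcal E)\theta(\mathcal E)$. ∎

### 3.2. Self-adjoint generators with compact resolvent

For these generators no further restriction on $N$ or $b$ is needed.

**Theorem 1.** *Let $A$ be self-adjoint with compact resolvent. If (1) is well-posed and ISS, then it is iISS.*

*Proof.* Fix $R>0$. All inputs in this proof are bounded by $R$. Let $\mathcal R$ be the set of states reachable from zero, and let $\rho=\sup_{x\in\mathcal R}\|x\|$. By ISS, $\rho<\infty$.

*Step 1: $\omega(\tau):=\sup_{t\le\tau,\,u}\|\phi(t,0,u)\|$ tends to zero as $\tau\to0$.* Otherwise there are $t_j\to0$ and $u_j$ such that $z_j=\phi(t_j,0,u_j)$ satisfies $\|z_j\|\ge\delta>0$. By (2), $z_j\to0$ weakly.

Fix $x\in\mathcal R$. Again by (2), $\Phi_{u_j}(t_j)x\to x$ weakly. These vectors have norm at most $\|x\|$, so they converge strongly. Since $\phi(t_j,x,u_j)\in\mathcal R$,

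$$\rho^2\ge\|\Phi_{u_j}(t_j)x+z_j\|^2=\|x\|^2+\|z_j\|^2+o(1).$$

Thus $\rho^2\ge\|x\|^2+\delta^2$ for every $x\in\mathcal R$, which is impossible.

*Step 2: $\mathcal R$ is relatively compact.* For $\tau>0$, every point of $\mathcal R$ lies within $\omega(\tau)$ of

$$K_\tau=\{\Phi_u(\tau)x:\ \|x\|\le\rho,\ \|u\|_\infty\le R\}.$$

By Step 1 it suffices to show that $K_\tau$ is relatively compact.

Take $d_j=\Phi_{u_j}(\cdot)x_j$ with $\|x_j\|\le\rho$. By Remark 1 we may assume that $d_j(s)\to d(s)$ weakly for all $s\le\tau$, where $d$ solves a homogeneous equation. By well-posedness, $d$ is continuous.

By (4) and Fatou's lemma, for almost every $s<\tau$ some subsequence of $d_j(s)$ is bounded in $D((-A)^{1/2})$. As the resolvent is compact, that subsequence converges strongly. Hence

$$\liminf_j\|d_j(\tau)\|\le\liminf_j\|d_j(s)\|\le\|d(s)\|.$$

Letting $s\uparrow\tau$ shows that a subsequence of $d_j(\tau)$ converges strongly to $d(\tau)$.

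*Step 3: Lemma 2 applies.* Otherwise there are $t_j\in[0,1]$ and inputs with $\|u_j-u_j'\|_{L^1(0,1)}\to0$ for which $\phi(t_j,0,u_j)$ and $\phi(t_j,0,u_j')$ stay a fixed distance apart. Along a subsequence, $t_j\to t$ and both input sequences have the same weak\* limit $u$. By Remark 1, both sequences of states converge weakly to $\phi(t,0,u)$. By Step 2 they converge strongly, a contradiction. ∎

## 4. ISS systems that are not iISS

The construction is an orthogonal sum of sample-and-hold circuits. Each circuit samples the input during short pulses and slowly accumulates the held value. The same pulses also discharge the accumulator. A circuit therefore responds only to a certain amount of input activity: too little does not charge it, and too much erases it. We tune the circuits to widely separated amounts tending to zero.

Estimate (3) is elementary for equations $\dot d=B(t)d+f$ with bounded operators satisfying $\operatorname{Re}\langle B(t)x,x\rangle\le-\|x\|^2$. We refer to this version as (3) as well.

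### 4.1. A switched circuit

Let $\ell\ge1$, $k\ge1$ and $0<c\le\frac14$. For a bounded complex input $v$ and bounded inputs $m_1,m_2\ge0$, consider

$$\begin{aligned}
c\dot Q&=k(v-Q)+km_1(Y-Q),\\
c\dot Y&=km_1(Q-Y)+(Z-Y),\\
\dot Z&=(Y-Z)-(\ell+km_2)Z.
\end{aligned}\tag{6}$$

Give $\xi=(Q,Y,Z)\in\mathbb C^3$ the norm $\|\xi\|^2=c|Q|^2+c|Y|^2+|Z|^2$. Then (6) reads

$$\dot\xi=M\xi-\sum_{\nu=1}^2m_\nu G_\nu^*G_\nu\xi+vg,$$

where $M$ is self-adjoint and

$$-\langle M\xi,\xi\rangle=k|Q|^2+|Y-Z|^2+\ell|Z|^2,$$

$$G_1\xi=\sqrt k\,(Q-Y),\qquad G_2\xi=\sqrt k\,Z,\qquad g=(k/c,0,0).$$

Note that $Mg=-(k/c)g$ and $\|g\|=k/\sqrt c$. We only use parameters for which $M\le-I$. This holds, for instance, if $\ell=2$.

Write $\xi[v,m_1,m_2]$ for the solution starting at zero. The off-diagonal coefficients in (6) are nonnegative, and $(1,1,1)$ is a supersolution for $v=1$. By comparison,

$$|Q|,\ |Y|,\ |Z|\le\|v\|_\infty,\tag{7}$$

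and all three components are nonnegative if $v\ge0$.

**Lemma 3.** *Let $0<\eta\le\frac12$, $c\le\eta^2$ and $t\ge0$. Put $\sigma_\nu(s)=k\int_s^tm_\nu$ and*

$$W=\{s\in[0,t]:\ \sigma_1(s)+\sigma_2(s)>\eta,\ \ \sigma_2(s)<1/\eta\}.$$

*Then*

$$\|\xi[v,m_1,m_2](t)\|\le\Big(\int_We^{-(t-s)}ds+6\eta\Big)\|v\|_\infty.$$

*Proof.* By linearity in $v$, assume that $\|v\|_\infty=1$. Let $s_0$ be the least $s\in[0,t]$ with $\sigma_1(s)+\sigma_2(s)\le\eta$. The function $S=Z+cY$ satisfies

$$\dot S=-\ell S+\ell cY+km_1(Q-Y)-km_2Z.$$

By (7), $|S(t)|\le e^{-(t-s_0)}|S(s_0)|+c+2\eta$. Hence

$$|Z(t)|\le e^{-(t-s_0)}|Z(s_0)|+3c+2\eta.$$

The last equation of (6) gives

$$|Z(s_0)|\le\int_0^{s_0}e^{-(s_0-s)}\,e^{-(\sigma_2(s)-\sigma_2(s_0))}\,ds.$$

The second exponential is at most one. If $s<s_0$ and $s\notin W$, it is at most $e^{1-1/\eta}\le\eta$. Thus

$$|Z(t)|\le\int_We^{-(t-s)}ds+3c+3\eta.$$

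The claim follows from $\|\xi\|\le|Z|+\sqrt{2c}$ and $3c+\sqrt{2c}\le3\eta$. ∎

Next we show that sparse pulses charge the circuit. For $k^{-1/2}\le a\le1$, set

$$\delta=\frac{c}{ka^2},\qquad J=\bigcup_{j=0}^{\lfloor1/c\rfloor-1}(jc,jc+\delta),\qquad\bar u=a1_J.\tag{8}$$

Then $\delta\le c$, $J\subset(0,1)$ and $|J|\le1/(ka^2)$.

**Lemma 4.** *Let $\kappa(\ell)=e^{-2\ell-5}/14$. Then $\|\xi[\bar u,\bar u^2,\bar u^2](t)\|\ge\kappa(\ell)a$ for $1\le t\le2$.*

*Proof.* All components lie in $[0,a]$. During a pulse, in the time variable $\tau=(t-jc)/\delta\in(0,1)$, we have

$$\frac{dQ}{d\tau}=\frac{a-Q}{a^2}+Y-Q\ge a-2Q,\qquad \frac{dY}{d\tau}=Q-Y+\frac{Z-Y}{ka^2}\ge Q-2Y.$$

So at the end of every pulse, $Y\ge\frac a4(1-3e^{-2})\ge a/7$.

At all times $\dot Y\ge-c^{-1}(1+k\bar u^2)Y$. The coefficient $c^{-1}(1+k\bar u^2)$ has integral at most $2$ over any interval of length $c$. Therefore $Y\ge e^{-2}a/7$ on $[\frac14,\frac34]$.

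Since $k\int\bar u^2\le1$, for $1\le t\le2$ we obtain

$$Z(t)\ge\int_{1/4}^{3/4}e^{-2(1+\ell)-1}Y(s)\,ds\ge\kappa(\ell)a.\qquad∎$$

### 4.2. A bilinear realization

We produce the switches $m_\nu$ by a skew-adjoint coupling to two strongly damped variables. This is the classical elimination of fast variables from singular perturbation theory [6], but we need it uniformly over measurable inputs.

Let $1\le\Gamma_1\le\Gamma_2$ and $\Omega\ge0$. On $F=\mathbb C^3\oplus\mathbb C^2$ define

$$\begin{aligned}
A^0(\xi,p_1,p_2)&=(M\xi,-\Gamma_1p_1,-\Gamma_2p_2),\qquad\tilde A=A^0+i\Omega I,\qquad\tilde b=(g,0,0),\\
\tilde N(\xi,p_1,p_2)&=\Big(-\sum_\nu\sqrt{\Gamma_\nu}\,G_\nu^*p_\nu,\ \sqrt{\Gamma_1}\,G_1\xi,\ \sqrt{\Gamma_2}\,G_2\xi\Big).
\end{aligned}$$

The operator $A^0\le-I$ is self-adjoint and $\tilde N$ is skew-adjoint. We call the system $\dot{\tilde x}=\tilde A\tilde x+u(\tilde N\tilde x+\tilde b)$, $\tilde x(0)=0$, a *module*.

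Define the filtered inputs $w_\nu$ by

$$\dot w_\nu=\Gamma_\nu(u-w_\nu),\qquad w_\nu(0)=0.$$

They satisfy $|w_\nu|\le\|u\|_\infty$. The next lemma is proved in Appendix 7.2.

**Lemma 5.** *Fix $\ell,c,k$, and let $\eta>0$ and $R\ge1$. For all sufficiently large $\Gamma_1$ and all $\Gamma_2\ge\Gamma_1$, the following hold.*

*(a) For all $\Omega$, all $t\ge0$ and all $u$ with $\|u\|_\infty\le R$,*

$$\|\tilde x(t)\|\le\|\xi[e^{-i\Omega\,\cdot}u,w_1^2,w_2^2](t)\|+\eta\|u\|_\infty.$$

*(b) Let $\Omega=0$, or let $\Omega$ be sufficiently large in terms of the other parameters. For every $a\in[k^{-1/2},1]$ there is $u\in C_c^\infty((0,1))$ with $0\le u\le2a$, $|\operatorname{supp}u|\le1/(ka^2)$ and*

$$\|\tilde x(t)\|\ge\big(\tfrac12\kappa(\ell)-\eta\big)a\qquad(1\le t\le2).$$

Different modules will use different filters, so we need to compare them.

**Lemma 6.** *Let $w$ and $\hat w$ be the filtered versions of $u$ with rates $\Gamma$ and $\hat\Gamma\ge2\Gamma$. For $s\le t$,*

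$$\int_s^tw^2\le\int_s^t\hat w^2+\frac{5\|u\|_\infty^2}{\Gamma}.$$

*Proof.* Put $\vartheta=\Gamma/\hat\Gamma\le\frac12$ and $q=w-\vartheta\hat w$. Then $\dot q=\Gamma(\hat w-w)$, so

$$\frac d{dt}q^2=2\Gamma\big((1+\vartheta)w\hat w-w^2-\vartheta\hat w^2\big)\le\Gamma(1-\vartheta)(\hat w^2-w^2).$$

Integrate over $[s,t]$ and use $|q(s)|\le\frac32\|u\|_\infty$. ∎

### 4.3. Orthogonal sums of modules

Put $\eta_n=2^{-n}$ and $k_0=\Gamma_{0,2}=1$, and fix $\ell_*\ge1$. Consider modules $(F_n,\tilde A_n,\tilde N_n,\tilde b_n)$, $n\ge1$, and set $R_n=\|\tilde b_n\|/\eta_n\ge2^n$. We impose three conditions.

**(C1)** $1\le\ell_n\le\ell_*$, $\ c_n\le\eta_n^2$, $\ k_n\ge4^{n+1}k_{n-1}$ and $M_n\le-I$.

**(C2)** $\Gamma_{n,2}\ge\Gamma_{n,1}\ge\max\{2\Gamma_{n-1,2},\,20k_nR_n^2/\eta_n\}$, and both conclusions of Lemma 5 hold with $\eta=\eta_n$ and $R=R_n$.

**(C3)** $A$ is normal with $\operatorname{Re}A\le-I$, and $X=\bigoplus_{n\ge0}X_n$ is an orthogonal sum of subspaces reducing $A$. For $n\ge1$, the space $X_n$ contains $F_n$, the operator $A$ is bounded on $X_n$, and

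$$\|(A-\tilde A_n)x\|\le\|x\|/R_n\qquad(x\in F_n).$$

Let $N$ be the orthogonal sum of the $\tilde N_n$ with its maximal domain, extended by zero on the orthogonal complement of all the $F_n$. Let $b=\sum_n\tilde b_n$.

**Proposition 2.** *Under (C1)–(C3), system (1) satisfies Assumption 1, is well-posed and is pulse sensitive. It is ISS with*

$$\|\phi(t,x_0,u)\|\le e^{-t}\|x_0\|+9\|u\|_\infty+\|u\|_\infty^2.\tag{9}$$

*Proof.* The operator $N$ is skew-adjoint. The space $D$ is dense, since it contains $D(A^*)\cap X_0$ and every $X_n$ with $n\ge1$.

The vector $\tilde b_n$ is an eigenvector of $\tilde A_n$, and $z_n=\tilde A_n^{-1}\tilde b_n$ has norm at most $\sqrt{c_n}\le\eta_n$. Thus $A^{-1}\tilde b_n=z_n+A^{-1}(\tilde A_n-A)z_n$ has norm at most $2\eta_n$. Hence $b\in X_{-1}$.

*Step 1: the gain.* Let $r=\|u\|_\infty$. For $n\ge1$, let $x_n$ be the solution in $X_n$ of

$$\dot x_n=Ax_n+u(Nx_n+\tilde b_n),\qquad x_n(0)=0.\tag{10}$$

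The difference $x_n-\tilde x_n$ is driven by $(A-\tilde A_n)\tilde x_n$. Hence (3) and (C3) give

$$\|x_n(t)\|,\ \|\tilde x_n(t)\|\le\|\tilde b_n\|r,\qquad\|x_n(t)-\tilde x_n(t)\|\le\eta_nr.\tag{11}$$

If $R_n<r$, this yields $\|x_n(t)\|\le\eta_nr^2$. If $R_n\ge r$, then Lemmas 3 and 5(a) and (11) yield

$$\|x_n(t)\|\le\Big(\int_{W_n}e^{-(t-s)}ds+8\eta_n\Big)r.\tag{12}$$

Here $W_n$ is the set of Lemma 3 for $\eta=\eta_n$ and $\sigma_{n,\nu}(s)=k_n\int_s^tw_{n,\nu}^2$.

The key point is that these sets are pairwise disjoint. Let $n<n'$, $R_n\ge r$ and $s\in W_{n'}$. By Lemma 6, (C1) and (C2),

$$\sigma_{n,1}(s)+\sigma_{n,2}(s)\le\frac{2k_n}{k_{n'}}\sigma_{n',2}(s)+\frac{10k_nr^2}{\Gamma_{n,1}}\le\frac{2\cdot2^{n'}}{4^{n'+1}}+\frac{\eta_n}2\le\eta_n.$$

So $s\notin W_n$. Summing over $n$, we obtain

$$\sum_{n\ge1}\|x_n(t)\|\le9r+r^2,\qquad\sum_{n>m}\|x_n(t)\|\le(t+8\eta_m)r\quad\text{if }2^m\ge r.\tag{13}$$

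*Step 2: well-posedness.* Test (2) with vectors from $X_n$, $n\ge1$, and from spectral subspaces of $X_0$ on which $A$ is bounded. This determines every component of a solution, so solutions are unique.

The homogeneous equation has a componentwise solution of norm at most $e^{-t}\|x_0\|$. It is continuous by dominated convergence.

To see that $x=\sum_nx_n$ is continuous, let $P_m$ be the projection onto $\bigoplus_{n>m}X_n$. Apply (3) in each component and (13) to the shifted input. For $2^m\ge r$ and $s\le t\le s+h$, this gives

$$\|P_mx(t)\|\le\|P_mx(s)\|+(h+8\eta_m)r.$$

Let $s$ run through a finite grid of mesh $h$, and let first $m\to\infty$ and then $h\to0$. It follows that $P_mx\to0$ uniformly on compact intervals, so $x$ is continuous.

The sum of $x$ and the homogeneous solution satisfies (2) for vectors $y\in D$ with finitely many nonzero components. By truncation it satisfies (2) for all $y\in D$. Estimate (9) follows from (13).

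*Step 3: pulse sensitivity.* Fix $r\in(0,1]$ and $\varepsilon>0$. Put $a=r/2$ and $\kappa_*=\kappa(\ell_*)$. By Lemma 5(b) and (11), for all large $n$ there is $u_n\in C_c^\infty((0,1))$ with $0\le u_n\le r$ such that the solution of (10) with input $u_n$ satisfies

$$\|x_n(t)\|\ge\big(\tfrac12\kappa_*-3\eta_n\big)a\ge\tfrac14\kappa_*a\qquad(1\le t\le2).\tag{14}$$

Moreover, $|\operatorname{supp}u_n|\to0$.

Define $u(t)=u_{n_j}(t-j)$ on $[j,j+1]$ for $j=0,1,\dots$. Choose the indices successively, with $n_j$ so large that:

1. $|\operatorname{supp}u_{n_j}|\le2^{-j-1}\varepsilon$;
2. the component of $\phi(j,0,u)$ in $X_{n_j}$ has norm at most $\kappa_*a/16$;
3. if $j\ge1$, then $(1+\|\tilde N_{n_{j-1}}\|)\,\|\tilde b_{n_{j-1}}\|\,\|u_{n_j}\|_{L^1}\le\kappa_*a/16$.

The second requirement can be met because $\phi(j,0,u)$ depends only on the earlier choices.

On $[j,j+2]$, compare the component of $\phi(\cdot,0,u)$ in $X_{n_j}$ with the solution in (14), delayed by $j$. By (3), requirement 2 and requirement 3 for $j+1$, they differ by at most $\kappa_*a/8$. Hence $\|\phi(t,0,u)\|\ge\kappa_*a/8=\kappa_*r/16$ on every interval $[j+1,j+2]$. ∎

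### 4.4. Main results

By Proposition 1, a counterexample needs both $N$ and $b$ to be unbounded. An arbitrarily small degree of unboundedness is enough.

**Theorem 2.** *Let $\varrho:\mathbb R_+\to[1,\infty)$ be nondecreasing and unbounded. There is a well-posed system (1) on $\ell^2$, satisfying Assumption 1, such that:*

*(i) $A$ is normal and has compact resolvent;*

*(ii) $\|Nx\|\le\|\varrho(|A|)x\|$ for all $x\in D(\varrho(|A|))$, and $\varrho(|A|)^{-1}b\in X$;*

*(iii) the system is ISS with estimate (9);*

*(iv) the system is pulse sensitive, and hence not iISS.*

*Proof.* Take $\ell_n=2$. Choose $c_n,k_n$ as in (C1), and then $\Gamma_{n,1},\Gamma_{n,2}$ as in (C2). The operator $\tilde N_n$ and the vector $\tilde b_n$ do not depend on $\Omega_n$. We can therefore choose $\Omega_n\ge n$ so large that Lemma 5(b) holds and

$$\varrho(\Omega_n)\ge2^n\big(\|\tilde N_n\|+\|\tilde b_n\|\big).$$

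Let $X_0=\{0\}$, $X_n=F_n$ and $A=\bigoplus\tilde A_n$. Each $\tilde A_n$ is normal, and its eigenvalues have modulus at least $\Omega_n$. This gives (i) and (ii). Proposition 2 gives the rest. ∎

For $\varrho(s)=\ln(e+s)$, both $N$ and $b$ are bounded relative to every positive power of $|A|$. In particular, $N$ extends to a bounded operator from $X$ to $X_{-1}$, and our solutions are the usual mild solutions.

For self-adjoint generators the answer is complete.

**Theorem 3.** *Let $A\le-I$ be self-adjoint. The following are equivalent.*

*(i) For all $N$ and $b$ as in Assumption 1, if (1) is well-posed and ISS, then it is iISS.*

*(ii) $A$ is bounded or has compact resolvent.*

*If (ii) fails, then $N$ and $b$ can be chosen so that (1) is well-posed, satisfies (9) and is pulse sensitive.*

*Proof.* If $A$ is bounded, then $X_{-1}=X$ and Proposition 1(a) applies. If the resolvent is compact, Theorem 1 applies.

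Suppose that (ii) fails. Then the spectrum of $-A$ is unbounded, and its essential spectrum contains a point $\lambda_0\ge1$. We fit modules with $\Omega_n=0$ to this spectrum.

The $(Y,Z)$-part of $-M$ has trace $1/c+1+\ell$ and determinant $\ell/c$. For $\lambda>2\lambda_0+2$, the equation

$$\zeta+\frac{\lambda_0\lambda}{\zeta}=\lambda_0+\lambda-1$$

has a root $\zeta\in(\lambda/2,\lambda)$ by the intermediate value theorem. Put $c=1/\zeta$ and $\ell=\lambda_0\lambda/\zeta\in(\lambda_0,2\lambda_0)$. The eigenvalues of $-A^0$ are then

$$\lambda_0,\quad\lambda,\quad k/c,\quad\Gamma_1,\quad\Gamma_2.$$

Now choose points $\lambda_{n,1}<\lambda_{n,2}<\lambda_{n,3}<\lambda_{n,4}<\lambda_{n+1,1}$ successively in the spectrum of $-A$, with gaps larger than one. Define $c_n,\ell_n$ as above from $\lambda=\lambda_{n,1}$, and set

$$k_n=c_n\lambda_{n,2},\qquad\Gamma_{n,1}=\lambda_{n,3},\qquad\Gamma_{n,2}=\lambda_{n,4}.$$

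If each point is large enough in terms of its predecessors, then (C1) and (C2) hold with $\ell_*=2\lambda_0$.

For $1\le j\le4$, let $X_{n,j}\ne\{0\}$ be the spectral subspace of $-A$ for the open interval of radius $1/R_n$ about $\lambda_{n,j}$. The point $\lambda_0$ is an eigenvalue of infinite multiplicity or an accumulation point of the spectrum. In both cases there are mutually orthogonal nonzero reducing subspaces $X_{n,0}$ on which $\|A+\lambda_0I\|\le1/R_n$. All the $X_{n,j}$ are mutually orthogonal.

Put $X_n=\bigoplus_{j=0}^4X_{n,j}$, and let $X_0$ be the orthogonal complement of all these spaces. Embed $F_n$ in $X_n$ by sending an orthonormal eigenbasis of $\tilde A_n$ to unit vectors of the corresponding $X_{n,j}$. Then (C3) holds, and Proposition 2 completes the proof. ∎

### 4.5. Lyapunov functions

For a continuous function $V$ and a continuous input $u$, let

$$\dot V_u(x)=\limsup_{h\downarrow0}\frac{V(\phi(h,x,u))-V(x)}h.$$

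The examples separate the two forms of ISS Lyapunov functions compared in [7, Theorem 1]. Part (a) below adapts the usual converse construction by a supremum over dominated inputs; compare [11, 2].

**Corollary 1.** *Let (1) be well-posed and pulse sensitive, and let it satisfy (9). Put $\gamma(r)=9r+r^2$.*

*(a) There is a Lipschitz function $V$ with $\|x\|\le V(x)\le2\|x\|$ such that, for all $x\ne0$ and all continuous inputs,*

$$\|x\|\ge20\gamma(|u(0)|)\quad\Longrightarrow\quad\dot V_u(x)\le-\tfrac12\|x\|.$$

*(b) There are no continuous $V$ and $\psi,\sigma\in\mathcal K$ with $V(0)=0$, $V(x)\ge\psi(\|x\|)$ and $\dot V_u(x)\le\sigma(|u(0)|)$ for all $x$ and all continuous inputs. In particular, there is no ISS or iISS Lyapunov function in dissipative form.*

*Proof.* (a) Let $\mathcal U_r$ be the set of inputs with $\gamma(|v(s)|)\le re^{-s/2}/10$ almost everywhere. For $v\in\mathcal U_r$, applying (5) on unit intervals gives

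$$\|\phi(t,0,v)\|\le\frac r{10}\sum_{j\ge0}e^{-j}e^{-(t-j-1)/2}\le\frac r2e^{-t/2}.$$

Define

$$V(x)=\sup_{r>0,\ t\ge0,\ v\in\mathcal U_r}\min\big\{r,\ 2e^{t/2}\|\phi(t,x,v)\|-r\big\}.$$

By (3) and the preceding estimate, $V(x)\le2\|x\|$ and $V$ is $2$-Lipschitz. Taking $t=0$ and $r\to\|x\|$ gives $V(x)\ge\|x\|$.

Let $x\ne0$ and $\|x\|\ge20\gamma(|u(0)|)$. For small $h$, the state $y=\phi(h,x,u)$ satisfies $V(y)>10\max_{[0,h]}\gamma(|u|)$. Every nearly optimal triple $(r,t,v)$ for $y$ therefore has $r\ge10\max_{[0,h]}\gamma(|u|)$.

Hence the input that equals $u$ up to time $h$ and then follows $v$ belongs to $\mathcal U_{re^{h/2}}$. Using it at time $t+h$ in the definition of $V(x)$ gives $V(x)\ge e^{h/2}V(y)$. So $\dot V_u(x)\le-V(x)/2$.

(b) Integrating the Dini inequality along the inputs of Definition 3 gives $\psi(\kappa r)\le\varepsilon\sigma(r)$ for every $\varepsilon>0$. This is impossible. ∎

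## 5. An example

Consider the heat equation

$$\frac{\partial x}{\partial t}=\frac{\partial^2x}{\partial l^2}-x+u(t)(Nx+b)\tag{15}$$

in $L^2$, with $N$ and $b$ as in Assumption 1.

On a bounded interval with Dirichlet conditions, the resolvent is compact. By Theorem 1, every well-posed ISS system (15) is iISS, whatever the order of $N$.

On the real line, the spectrum of $-A$ is $[1,\infty)$. By Theorem 3, some system (15) is ISS and pulse sensitive. In this case we can also find the Sobolev regularity of $b$ at which the phenomenon begins.

If $b\in H^{-1}(\mathbb R)=X_{-1/2}$, then Proposition 1(b) shows that every well-posed system (15) is iISS. On the other hand, the spectrum has no gaps. In the proof of Theorem 3 we may therefore fix $k_n$ first, then take $\lambda_{n,1}$ so large that $c_n\le2^{-k_n}$, and put $\lambda_{n,2}=k_n/c_n$. Since $\tilde b_n\in X_{n,2}$, for $1<s\le2$ we have

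$$\|\tilde b_n\|_{H^{-s}}\le2\Big(\frac{k_n}{c_n}\Big)^{-s/2}\frac{k_n}{\sqrt{c_n}}=2k_n^{1-s/2}c_n^{(s-1)/2}.$$

This is summable in $n$. Hence the counterexample can be chosen with $b\in H^{-s}(\mathbb R)$ for every $s>1$, and the exponent in Proposition 1(b) is optimal.

## 6. Conclusion

For well-posed bilinear systems with strictly dissipative $A$ and skew-adjoint $N$, iISS holds if one of the two input operators is bounded. If both are unbounded, however mildly, it can fail even for ISS systems. For self-adjoint $A$, ISS implies iISS for all such systems exactly when $A$ is bounded or has compact resolvent.

We have not determined the corresponding class of normal generators. We also do not know whether a pulse sensitive ISS system exists in which both $A$ and $N$ are differential operators.

## 7. Appendix

### 7.1. Proof of Lemma 1

The equation for $d$ has at most one solution with a given initial state. Indeed, adding the difference of two such solutions to a trajectory of (1) gives another solution of (1) with the same data.

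Replace $N$ by its spectral truncation $N_j=N1_{\{|N|\le j\}}$, which is bounded and skew-adjoint. Since $\operatorname{Re}\langle N_jx,x\rangle=0$, the mild solutions $d_j$ satisfy (3) by the standard energy inequality.

If $A$ is self-adjoint, then for $f\in L^2_{\rm loc}(\mathbb R_+,X_{-1/2})$ they satisfy the energy identity

$$\frac12\frac d{dt}\|d_j\|^2=-\|(-A)^{1/2}d_j\|^2+\operatorname{Re}\langle f,d_j\rangle.$$

For $f=0$ this gives (4). For $f=ub$ the right-hand side is at most $\frac14u^2\|b\|_{X_{-1/2}}^2$, which gives the last estimate of the lemma.

For $y\in D$ we have $N_j^*y\to N^*y$. As in Remark 1, a subsequence of $d_j$ converges weakly at every time to a solution of the original equation. By uniqueness, this solution is $d$. All three estimates pass to the limit by weak lower semicontinuity and Fatou's lemma. ∎

### 7.2. Proof of Lemma 5

Let $y[u,v]=(\xi,p_1,p_2)$ solve

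$$\dot y=A^0y+u\tilde Ny+v\tilde b,\qquad y(0)=0.$$

Then $e^{-i\Omega t}\tilde x(t)=y[u,e^{-i\Omega\,\cdot}u](t)$. We claim that, for $\|u\|_\infty\le R$,

$$\sup_{t\ge0}\big\|y[u,v]-(\xi[v,w_1^2,w_2^2],0,0)\big\|\le C\,\Gamma_1^{-1/2}\|v\|_\infty,\tag{16}$$

where $C$ depends only on $\ell,c,k,R$. This implies (a).

By linearity, assume that $\|v\|_\infty=1$. The bounds below are uniform in $t,u,v,\Gamma_1,\Gamma_2$. By (3), $\|y\|\le\|g\|$. With $\pi_\nu=\sqrt{\Gamma_\nu}\,p_\nu$, the equations are

$$\dot\pi_\nu=\Gamma_\nu(uG_\nu\xi-\pi_\nu),\qquad\dot\xi=M\xi-u\sum_\nu G_\nu^*\pi_\nu+vg.$$

The first gives $\pi_\nu=O(1)$, so $p_\nu=O(\Gamma_1^{-1/2})$. The second then gives $\dot\xi=O(1)$.

The difference $e_\nu=\pi_\nu-w_\nu G_\nu\xi$ satisfies $\dot e_\nu=-\Gamma_\nu e_\nu-w_\nu G_\nu\dot\xi$ and $e_\nu(0)=0$. Thus $e_\nu=O(\Gamma_1^{-1})$, and

$$\dot\xi=M\xi-\sum_\nu uw_\nu G_\nu^*G_\nu\xi+vg+O(\Gamma_1^{-1}).$$

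Since $uw_\nu=w_\nu^2+\frac1{2\Gamma_\nu}\frac d{dt}w_\nu^2$, the function

$$\hat\xi=\xi+\sum_\nu\frac{w_\nu^2}{2\Gamma_\nu}G_\nu^*G_\nu\xi=\xi+O(\Gamma_1^{-1})$$

satisfies

$$\frac{d\hat\xi}{dt}=\Big(M-\sum_\nu w_\nu^2G_\nu^*G_\nu\Big)\hat\xi+vg+O(\Gamma_1^{-1}),\qquad\hat\xi(0)=0.$$

Now (3) proves (16).

For (b), take $\bar u$ from (8). It has at most $2/c$ jumps, each of size at most one. Its filtered versions therefore satisfy

$$\|w_\nu-\bar u\|_{L^1}\le\frac2{c\Gamma_1},\qquad\|w_\nu^2-\bar u^2\|_{L^1}\le\frac4{c\Gamma_1}.$$

By (3) and (7), replacing $w_\nu^2$ with $\bar u^2$ changes $\xi[\bar u,w_1^2,w_2^2]$ by $O(a/\Gamma_1)$. For large $\Gamma_1$, (16) and Lemma 4 then give, uniformly in $a$,

$$\|y[\bar u,\bar u](t)\|\ge(\kappa(\ell)-\eta/3)a\qquad(1\le t\le2).\tag{17}$$

If $\Omega=0$, take $u=\bar u$.

If $\Omega>0$, take $u=\bar u\,(1+\cos\Omega t)$ and put $y=y[u,e^{-i\Omega\,\cdot}u]$. From now on, constants may depend on $\Gamma_1,\Gamma_2$, but not on $a$ or $\Omega$. Let $\Theta_1,\Theta_2$ be the primitives, vanishing at zero, of

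$$u-\bar u=\bar u\cos\Omega t,\qquad e^{-i\Omega t}u-\tfrac12\bar u=\bar u\big(e^{-i\Omega t}+\tfrac12e^{-2i\Omega t}\big).$$

There are at most $1/c$ pulses, so $\Theta_1,\Theta_2=O(a/\Omega)$. Also $y,\dot y=O(1)$. Consequently, $\hat y=y-\Theta_1\tilde Ny-\Theta_2\tilde b$ satisfies

$$\frac{d\hat y}{dt}=(A^0+\bar u\tilde N)\hat y+\tfrac12\bar u\tilde b+O(a/\Omega),\qquad\hat y(0)=0.$$

By (3), $\|y-\frac12y[\bar u,\bar u]\|\le\eta a/3$ for large $\Omega$.

In both cases, (17) gives $\|\tilde x(t)\|\ge(\frac12\kappa(\ell)-\frac23\eta)a$ on $[1,2]$. Finally, multiply $u$ by a smooth cutoff with values in $[0,1]$ and compact support in $J$. The change in $u$ can be made arbitrarily small in $L^1$. By (3), the change in $\tilde x$ is then at most $\eta a/3$. This proves (b). ∎

## References

[1] S. Arora, P. Preußler and F. L. Schwenninger, ISS and integral ISS coincide for linear systems with bounded inputs, arXiv:2609.40348, 2026.

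[2] P. Bachmann and A. Mironchenko, Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems, arXiv:2611.12601, 2026.

[3] H. Haimovich and J. L. Mancilla-Aguilar, ISS implies iISS even for switched and time-varying systems (if you are careful enough), *Automatica* 104 (2019).

[4] R. Hosfeld, B. Jacob and F. L. Schwenninger, Integral input-to-state stability of unbounded bilinear control systems, *Math. Control Signals Systems* 34 (2022).

[5] B. Jacob, R. Nabiullin, J. R. Partington and F. L. Schwenninger, Infinite-dimensional input-to-state stability and Orlicz spaces, *SIAM J. Control Optim.* 56 (2018).

[6] P. Kokotović, H. K. Khalil and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*, Academic Press, 1986.

[7] A. Mironchenko and H. Ito, Characterizations of integral input-to-state stability for bilinear systems in infinite dimensions, *Math. Control Relat. Fields* 6 (2016).

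[8] P. Preußler and F. L. Schwenninger, Implications of structured continuous maximal regularity, arXiv:2605.12121, 2026.

[9] E. D. Sontag, Smooth stabilization implies coprime factorization, *IEEE Trans. Automat. Control* 34 (1989).

[10] E. D. Sontag, Comments on integral variants of ISS, *Systems Control Lett.* 34 (1998).

[11] E. D. Sontag and Y. Wang, On characterizations of the input-to-state stability property, *Systems Control Lett.* 24 (1995).
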